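# Optimal Power Flow with Sensing in the Loop: Polled Voltmeters Nearly Match Any $k$ Linear Sensors in Linear Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the joint design of measurement, state estimation (SE) and optimal power flow (OPF). The model has linearized power flow, Gaussian load and meter errors, convex voltage penalties, and a meter that can be polled at each penalized node. The benchmark is the best scheme that takes $k$ noiseless, adaptively chosen measurements of arbitrary linear functions of the loads and processes them with unlimited computation. A simple loop competes with it: solve the OPF on the current weighted least squares (WLS) posterior, then poll a random meter according to the resulting price of uncertainty. For linear or quadratic violation penalties, $O((k/\varepsilon)\log^3(2\kappa/\varepsilon))$ readings bring the expected loss within a factor $1+\varepsilon$ of the benchmark, plus an unavoidable meter-noise term. Here $\kappa\ge1$ bounds the prior signal-to-noise ratio of a meter, and the count does not otherwise depend on the network. The order $k/\varepsilon$ is necessary. An offline variant places meters with the same guarantee against fixed sensors. In general, however, sensing must be in the loop: on some $N$-node instances, $O(\log^2N)$ polled readings outperform every fixed system of $N/2$ noiseless linear sensors.

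**Index Terms—** optimal power flow, state estimation, sensor placement, adaptive sensing, voltage regulation, distribution networks.

## I. Introduction

Distributed energy resources (DERs) can regulate feeder voltages only as well as the operator knows those voltages. Smart meters are widespread, but bandwidth allows only a few to be read in real time. The operator must therefore decide what to measure, how to estimate the rest, and how to dispatch. These decisions are coupled. A reading is valuable when it affects a limit that may bind, and which limits may bind depends on earlier readings.

Guo, Zhou, Zhao, Chen and Summers [1] placed a WLS estimator inside a primal-dual OPF controller and regulated a 4,521-node test feeder with voltmeters at a random 3.6% of the nodes. They identified the tradeoff between sensing and control performance as a main challenge, and left open both sensor placement for OPF and the co-design of OPF and SE. Related analyses [2], [3] establish stability and tracking for a given measurement system.

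Measurement selection has been studied for estimation accuracy [4], voltage certification [5], [6], bandit-based monitoring [7] and OPF on reduced data [8]. The closest in spirit is Chen and Roald [6], who use worst-case voltages and dual variables to swap polled meters. To our knowledge, none of these works bounds the closed-loop cost against the best possible sensing and control scheme. Greedy selection has guarantees for linear quadratic Gaussian control [9] and linear regression [10], with instance-dependent ratios. In those problems the value of a sensor set does not depend on its readings. Voltage limits and DER saturation destroy this property.

We address the co-design problem in the linear Gaussian model with convex penalties. Our contributions are as follows.

1. We give a polling rule that needs one convex OPF solve per reading. For linear or quadratic penalties, nearly $k/\varepsilon$ noisy local readings compete with every adaptive scheme using $k$ arbitrary noiseless linear sensors, up to a factor $1+\varepsilon$ and a meter-noise term (Theorem 2). Theorem 1 treats general convex penalties. Both results have a placement version against fixed sensors.
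2. For smooth penalties, we give an additive guarantee with time-varying Gaussian loads and a single gradient step per reading (Theorem 3).
3. We prove that the number of readings is optimal in the worst case up to logarithms (Theorem 4), and that fixing the sensors in advance can raise the requirement from $O(\log^2N)$ to $\Omega(N)$ (Theorem 5).

Several ingredients have precedents. Dispatch based on the SE posterior appears in [11]. For pure quadratic penalties and vanishing noise, our rule becomes adaptive column sampling [12], or randomly pivoted Cholesky [13], [14], whose guarantees concern matrix approximation. Charging decision regret to information gain follows Russo and Van Roy [15], and telescoping log-determinants are standard [16]. The new step is a convexity inequality. It shows that whenever a rival scheme has an advantage, the OPF prices point to meters that reveal part of what the rival knows. The total that can be revealed is nearly linear in $k$.

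Section II poses the problem, Section III gives the algorithm and its guarantees, Section IV gives lower bounds, and Section V concludes. Proofs are in the Appendix.

## II. Optimal Power Flow with Sensing in the Loop

Let $u\in\mathcal U$ collect the DER set-points, which the operator knows. Let $z\sim\mathcal N(0,I_n)$ be the whitened error of the load pseudo-measurements, so arbitrary load correlations are allowed. This error is drawn once and does not average out over iterations. The monitored quantities are

$$r_i(u,z)=b_i(u)+a_i^\top z,\qquad i=1,\dots,N, \tag{1}$$

with $b_i$ affine and $a_i\neq0$. Any linearization of a radial, meshed or multi-phase network has this form. We call the $r_i$ voltages, although they may include line flows. The loss is

$$\ell(u,z)=C(u)+\sum_{i=1}^N\psi_i(r_i(u,z)). \tag{2}$$

The following assumptions hold throughout.

**Assumption 1.** The set $\mathcal U$ is nonempty, compact and convex. The cost $C$ is nonnegative, convex and differentiable. Each $\psi_i:\mathbb R\to[0,\infty)$ is convex with at most polynomial growth.

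For voltage bands $\mathcal I_i$, maximizing the regularized Lagrangian of [1] over its multipliers gives exactly (2), with $\psi_i(x)=\operatorname{dist}(x,\mathcal I_i)^2/(2\eta)$.

**Assumption 2.** Each $r_i$ can be read, repeatedly if desired. Every reading has independent $\mathcal N(0,s_i^2)$ noise, with $s_i>0$.

After subtracting $b_i(u)$, a reading is $y=a_i^\top z+s_i\xi$. Here and below, $\xi$ and $\xi_i$ denote fresh standard normal variables. We set

$$\kappa=\max\Big\{1,\ \max_i\|a_i\|/s_i\Big\}.$$

Our benchmark is not restricted to these meters.

**Definition 1 (Ideal $k$-sensor scheme).** An ideal scheme $\pi$ successively chooses vectors $h_1,\dots,h_k\in\mathbb R^n$, observes each $h_j^\top z$ exactly, and outputs $u^\pi\in\mathcal U$. Each choice may be any measurable function of earlier observations and private randomness. The scheme is *fixed* if the $h_j$ are deterministic. Its expected loss is $J(\pi)=\mathbf E\,\ell(u^\pi,z)$.

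This class includes any $k$ linearized voltage, angle, flow or injection measurements, followed by any estimator and controller. Noisy sensors are included because a scheme can add noise privately.

Let $Q$ be the orthogonal projector onto $\operatorname{span}(h_1,\dots,h_k)^\perp$. The scheme's remaining error variance at node $i$ is $e_i^2=a_i^\top Qa_i$. For $\gamma\in[0,1]$, define

$$J_\gamma(\pi)=\mathbf E\Big[C(u^\pi)+\sum_i\psi_i\Big(r_i(u^\pi,z)+\sqrt{\gamma(e_i^2+s_i^2)}\,\xi_i\Big)\Big]. \tag{3}$$

Thus $J_\gamma$ is the loss of $\pi$ when its error variances are raised from $e_i^2$ to $(1+\gamma)e_i^2+\gamma s_i^2$, and $J_0=J$.

## III. Price-Driven Sensing with State Estimation Feedback

### A. State Estimation in the Loop

Let $\mathcal F_t$ be generated by the indices and readings $(i_\tau,y_\tau)$ for $\tau<t$. The WLS estimate and its covariance are

$$\hat z_t=\arg\min_x\Big\{\|x\|^2+\sum_{\tau<t}\frac{(y_\tau-a_{i_\tau}^\top x)^2}{s_{i_\tau}^2}\Big\},\qquad P_t=(I+M_t)^{-1},$$

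where $M_t=\sum_{\tau<t}a_{i_\tau}a_{i_\tau}^\top/s_{i_\tau}^2$. Given $\mathcal F_t$, the law of $z$ is $\mathcal N(\hat z_t,P_t)$. Write $\sigma_{t,i}^2=a_i^\top P_ta_i>0$.

Let $f_i(x,\sigma)=\mathbf E\,\psi_i(x+\sigma\xi)$. This function is jointly convex and even in $\sigma$, hence nondecreasing in $\sigma\ge0$. For $\sigma>0$ it is smooth and satisfies $\partial_\sigma f_i=\sigma\,\partial_x^2f_i$. The posterior expected loss is

$$\bar\ell_t(u)=\mathbf E[\ell(u,z)\mid\mathcal F_t]=C(u)+\sum_i f_i\big(r_i(u,\hat z_t),\sigma_{t,i}\big). \tag{4}$$

### B. Polling and Placement Algorithms

At a dispatch $u_t$, define

$$\mu_{t,i}=\partial_xf_i,\qquad \lambda_{t,i}=\partial_\sigma f_i\ge0,$$

both evaluated at $(r_i(u_t,\hat z_t),\sigma_{t,i})$. The first is the price of voltage at node $i$, and the second is the price of uncertainty there. The polling weight is

$$\omega_{t,i}=\lambda_{t,i}\,\frac{\sigma_{t,i}^2+s_i^2}{\sqrt{\sigma_{t,i}^2+\gamma(\sigma_{t,i}^2+s_i^2)}}. \tag{5}$$

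For the penalty of [1] and $\gamma=0$, this weight is proportional to the posterior probability of a violation at node $i$ times the variance of its next reading.

**Algorithm 1 (OPF with sensing in the loop).** Given $\gamma$, for $t=0,\dots,m$:

1. Update $\hat z_t$ and $P_t$.
2. Let $u_t$ be the least-norm minimizer of $\bar\ell_t$ on $\mathcal U$.
3. If $t<m$, draw $i_t$ with probability proportional to $\omega_{t,i}$ and read that meter. If all weights vanish, read meter 1.

The output is $u_m$.

The *placement variant* replaces $\omega_{t,i}$ by $\mathbf E[\omega_{t,i}\mid i_0,\dots,i_{t-1}]$. This is an integral over $\hat z_t\sim\mathcal N(0,I-P_t)$, so all locations are chosen before any reading is taken. A repeated index means that one meter is read several times. The analysis treats the minimizations and integrals as exact.

### C. Performance Analysis

The dispatch $u_0$ uses pseudo-measurements alone. Denote its regret and the size of that regret by

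$$R=\ell(u_0,z)-\min_{u\in\mathcal U}\ell(u,z),\qquad \Gamma=(\mathbf E R^2)^{1/2}.$$

**Theorem 1.** *Let $\gamma\in(0,1]$, let $k,L\ge1$ be integers, and suppose*

$$m\ge\frac{36kL}{\gamma}\ln\frac{36L\kappa^2}{\gamma}. \tag{6}$$

*For every ideal $k$-sensor scheme $\pi$, Algorithm 1 satisfies*

$$\mathbf E\,\ell(u_m,z)\le J_\gamma(\pi)+2^{-L}\Gamma. \tag{7}$$

*The placement variant satisfies (7) for every fixed ideal $k$-sensor scheme.*

The polling rule does not use $k$, $L$ or $m$. A single run therefore competes with larger sensor systems as it proceeds.

For the usual violation penalties, we can compare directly with the unmodified loss of $\pi$. Write $V(\pi)=\mathbf E\sum_i\psi_i(r_i(u^\pi,z))$.

**Theorem 2.** *Let $\psi_i(x)=w_i\operatorname{dist}(x,\mathcal I_i)^q$, where $q\in\{1,2\}$, $w_i>0$, and each $\mathcal I_i$ is a nonempty closed interval. For $\varepsilon\in(0,1]$, set $\gamma=\varepsilon/(32\ln(2\kappa/\varepsilon))$. There is an absolute constant $c_0$ such that, whenever*

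$$m\ge c_0\,\frac k\varepsilon\,\ln^3\frac{2\kappa}{\varepsilon},$$

*Algorithm 1 satisfies, for every ideal $k$-sensor scheme $\pi$,*

$$\mathbf E\,\ell(u_m,z)\le \mathbf E\,C(u^\pi)+(1+\varepsilon)V(\pi)+\varepsilon^{q/2}\sum_iw_is_i^q. \tag{8}$$

*In particular, its expected loss is at most $(1+\varepsilon)J(\pi)+\varepsilon^{q/2}\sum_iw_is_i^q$. The placement variant satisfies (8) for every fixed $\pi$.*

The count does not involve the number of nodes, loads or DERs, the cost $C$, or the penalty weights. As meters become more precise, the last term of (8) shrinks polynomially while the count grows only polylogarithmically.

Independence from the weights also lets us match operating cost and expected violation separately.

**Corollary 1.** *In the setting of Theorem 2, fix $\pi$ and $\delta>0$. There is a finitely supported distribution of a multiplier $\zeta>0$ such that running the algorithm with weights $\zeta w_i$ gives both*

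$$\mathbf E\,C(u_m)\le\mathbf E\,C(u^\pi)+\delta,$$

$$\mathbf E\sum_i\psi_i(r_i(u_m,z))\le(1+\varepsilon)V(\pi)+\varepsilon^{q/2}\sum_iw_is_i^q+\delta.$$

### D. Real-Time Implementation

Now let the data $C_t,b_{t,i},a_{t,i}$ vary deterministically with $t$, giving losses $\ell_t$. One vector $z$ generates the whole load trajectory, so any Gaussian load process is allowed. Define $\kappa$ by maximizing over $t$ as well.

At step $t$, the controller applies $u_t$, polls one meter using (5) with $\gamma=0$, and takes one projected gradient step with step size $\beta>0$:

$$u_{t+1}=\big[u_t-\beta\nabla\bar\ell_t(u_t)\big]_{\mathcal U}.$$

The benchmark takes $k$ ideal measurements in total and then chooses a whole sequence $u_t^\pi$. It may measure future loads.

**Theorem 3.** *Suppose each $\psi_i$ has a $(1/\eta)$-Lipschitz derivative. Let $D=\operatorname{diam}\mathcal U$ and $\Omega=\max_t\sum_i(\|a_{t,i}\|^2+s_i^2)/\eta$. For any starting point $u_0\in\mathcal U$,*

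$$\begin{aligned}\sum_{t<m}\mathbf E[\ell_t(u_t,z)-\ell_t(u_t^\pi,z)]\le{}&\Omega k\ln\Big(1+\frac{m\kappa^2}{k}\Big)+\frac\beta2\sum_{t<m}\mathbf E\|\nabla\bar\ell_t(u_t)\|^2\\&+\frac{D^2+2D\sum_{t<m-1}\mathbf E\|u_{t+1}^\pi-u_t^\pi\|}{2\beta}.\end{aligned}$$

The last two terms are the usual tracking cost of online gradient descent [17]. The first accounts for the entire information disadvantage. For fixed $k$, $\kappa$ and $\Omega$ it is logarithmic in the horizon, although $\Omega$, like the loss, is a sum over nodes.

## IV. Limits of Sensing

A *meter-based scheme* adaptively takes at most $m$ readings of the kind in Assumption 2 and then chooses any dispatch.

**Theorem 4.** *Let $k\ge1$.*

*(a) For every $\varepsilon\in(0,1/10]$ and $s\in(0,1]$, there is an instance with $q=2$, $w_i=1$, $s_i=s$ and $\kappa=1/s$, together with a fixed ideal $k$-sensor scheme, such that every meter-based scheme satisfying (8) has $m>k/(40\varepsilon)$.*

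*(b) There are instances with $q=2$, $N=k$ and $w_i=s_i=\kappa=1$ in which a fixed ideal $k$-sensor scheme has arbitrarily small expected loss, while every meter-based scheme has expected loss at least $k^2/(k+m)$.*

Part (a) shows that order $k/\varepsilon$ readings are needed however precise the meters are. Part (b) shows that the meter-noise term cannot be removed: with $m\le k/\varepsilon$ and $\varepsilon\le1$, the loss is at least $(\varepsilon/2)\sum_iw_is_i^2$.

We next show why the placement guarantee is restricted to fixed benchmarks. Let $J_{\rm full}=\mathbf E\min_u\ell(u,z)$ be the loss under full information.

**Theorem 5.** *Fix $\alpha\in(0,1)$. There is $\gamma>0$ such that, for every $N\ge2$, some $N$-node instance has the following property. With $m=O_\alpha(\log^2N)$ readings, Algorithm 1 satisfies*

$$\mathbf E\,\ell(u_m,z)-J_{\rm full}\le\alpha\,\big(J(\pi)-J_{\rm full}\big)$$

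*for every fixed ideal scheme $\pi$ with at most $N/2$ sensors. Moreover, $J(\pi)-J_{\rm full}$ is bounded below by a positive absolute constant.*

**Remark 1.** The WLS covariance depends on which meters were read, but not on the values they returned. Any rule that selects sensors from that covariance alone is therefore a mixture of fixed schemes, and Theorem 5 applies to it. This includes greedy variance reduction and random placement.

## V. Conclusions and Outlooks

In the linear Gaussian model with convex penalties, OPF prices are enough to direct sensing. Polling the penalized quantities according to those prices competes with every system of $k$ linear sensors, up to the stated error terms, using a number of readings nearly linear in $k$.

The following questions remain open:

- extension to nonlinear AC power flow, non-Gaussian loads and hard chance constraints;
- guarantees when some penalized quantities cannot be metered;
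- sharper constants and logarithmic factors, and numerical evaluation, since the present constants are too large to certify the deployment level used in [1].

## References

[1] Y. Guo, X. Zhou, C. Zhao, L. Chen, and T. H. Summers, "Optimal power flow with state estimation in the loop for distribution networks," arXiv:2005.00345.

[2] M. Picallo, S. Bolognani, and F. Dörfler, "Closing the loop: Dynamic state estimation and feedback optimization of power grids," arXiv:1909.02753.

[3] Y. Guo, X. Zhou, C. Zhao, L. Chen, G. Hug, and T. H. Summers, "An online joint optimization-estimation architecture for distribution networks," arXiv:2203.11327.

[4] M. Picallo, A. Anta, and B. De Schutter, "Comparison of bounds for optimal PMU placement for state estimation in distribution grids," arXiv:1908.03081.

[5] P. Zhang, L. Roald, and M. K. Singh, "Optimal measurement selection for certifiable voltage monitoring in power distribution systems," arXiv:2609.28785.

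[6] J. Chen and L. A. Roald, "Real-time assessment of distribution grid security through adaptive smart meter measurements," arXiv:2608.04253.

[7] S. Talkington et al., "Strategic electric distribution network sensing via spectral bandits," arXiv:2410.21270.

[8] V. Kekatos et al., "Solving optimal power flow on a data-budget: Feature selection on smart meter data," arXiv:2502.06683.

[9] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie, "Sensing-constrained LQG control," arXiv:1709.08826.

[10] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642.

[11] M. Picallo, A. Anta, and B. De Schutter, "Stochastic optimal power flow in distribution grids under uncertainty from state estimation," *IEEE CDC*, 2018.

[12] A. Deshpande and S. Vempala, "Adaptive sampling and fast low-rank matrix approximation," *APPROX-RANDOM*, 2006.

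[13] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," *Comm. Pure Appl. Math.*, 2025.

[14] E. N. W. Epperly, "A new analysis of the randomly pivoted Cholesky algorithm," arXiv:2608.20633.

[15] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, 2016.

[16] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

## Appendix

### A. Three Lemmas

Run $\pi$ and the algorithm on the same $z$, with independent private randomness. Let $\mathcal G$ be generated by the randomness and observations of $\pi$, and let $\ell_\gamma^\pi$ be the random variable inside the expectation in (3). Assumption 1 makes all expectations below finite. Define

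$$P_t'=Q(I+QM_tQ)^{-1}Q,\qquad (\sigma'_{t,i})^2=a_i^\top P_t'a_i,\qquad d_{t,i}=\frac{\sigma_{t,i}^2-(\sigma'_{t,i})^2}{\sigma_{t,i}^2+s_i^2}.$$

By the next lemma, $d_{t,i}$ is the fraction of the variance of a reading at node $i$ that the observations of $\pi$ would explain. It is used only in the analysis.

**Lemma 1.** *Given $\mathcal F_t\vee\mathcal G$, the vector $z$ is Gaussian with covariance $P_t'$. Moreover, $\sigma'_{t,i}\le\min\{\sigma_{t,i},e_i\}$.*

*Proof.* List the measurements of $\pi$ first and the algorithm's readings afterwards. Each direction is determined by earlier outcomes and independent randomness. Choosing it leaves the posterior unchanged, and observing its outcome is an ordinary Gaussian update. After the first $k$ updates the covariance is $Q$. The readings then add $QM_tQ$ to the precision on $\operatorname{range}Q$, which gives $P_t'$. Finally,

$$(\sigma'_{t,i})^2=\max_{x\in\operatorname{range}Q}\{2a_i^\top x-x^\top(I+M_t)x\}.$$

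Dropping the constraint raises this value to $\sigma_{t,i}^2$. Dropping $M_t$ raises it to $e_i^2$. ∎

**Lemma 2.** *On every sample path, $d_{t,i}\in[0,1)$ and*

$$\sum_{t<m}d_{t,i_t}\le K:=k\ln(1+m\kappa^2/k).$$

*Proof.* The first claim follows from Lemma 1. Repeated use of the matrix determinant lemma gives

$$\prod_{t<m}\frac1{1-d_{t,i_t}}=\prod_{t<m}\frac{1+\sigma_{t,i_t}^2/s_{i_t}^2}{1+(\sigma'_{t,i_t})^2/s_{i_t}^2}=\frac{\det(I+M_m)}{\det(I+QM_mQ)}.$$

The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). The ratio is therefore at most $\det(I+H)$, where $H=(I-Q)M_m(I-Q)$.

The matrix $H$ is positive semidefinite, with rank at most $k$ and trace at most $m\kappa^2$. The arithmetic-geometric mean inequality gives $\det(I+H)\le(1+m\kappa^2/k)^k$. Take logarithms and use $d\le-\ln(1-d)$. ∎

**Lemma 3.** *Let $\gamma\in[0,1]$, and let $u_t\in\mathcal U$ be any $\mathcal F_t$-measurable dispatch. Then*

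$$\mathbf E[\ell(u_t,z)-\ell_\gamma^\pi\mid\mathcal F_t]\le\mathbf E\Big[\nabla\bar\ell_t(u_t)^\top(u_t-u^\pi)+\sum_i\omega_{t,i}\Big((1+\gamma)d_{t,i}-\frac\gamma2\Big)\,\Big|\,\mathcal F_t\Big].$$

*Proof.* We suppress $t$ in nodal quantities. Let $z'=\mathbf E[z\mid\mathcal F_t\vee\mathcal G]$. By Lemma 1, the argument of $\psi_i$ in (3) is Gaussian given $\mathcal F_t\vee\mathcal G$. Its mean is $r_i(u^\pi,z')$ and its variance is

$$(\sigma_i')^2+\gamma(e_i^2+s_i^2)\ \ge\ \tilde\sigma_i^2:=(\sigma_i')^2+\gamma\big((\sigma_i')^2+s_i^2\big).$$

Use monotonicity of $f_i$ in $\sigma$. Then apply the tangent inequalities for $C$ at $u_t$ and for $f_i$ at $(r_i(u_t,\hat z_t),\sigma_i)$:

$$\begin{aligned}\mathbf E[\ell_\gamma^\pi\mid\mathcal F_t\vee\mathcal G]\ge{}&\bar\ell_t(u_t)+\nabla\bar\ell_t(u_t)^\top(u^\pi-u_t)\\&+\sum_i\mu_ia_i^\top(z'-\hat z_t)+\sum_i\lambda_i(\tilde\sigma_i-\sigma_i).\end{aligned} \tag{9}$$

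The first sum has zero mean given $\mathcal F_t$, because $\mu_i$ is $\mathcal F_t$-measurable and $\mathbf E[z'\mid\mathcal F_t]=\hat z_t$.

For the second sum, put $v_i=\sigma_i^2+s_i^2$ and $\bar\sigma_i^2=\sigma_i^2+\gamma v_i$. Then $\tilde\sigma_i^2=\bar\sigma_i^2-(1+\gamma)d_iv_i\le\bar\sigma_i^2$, so

$$\tilde\sigma_i\ge\frac{\tilde\sigma_i^2}{\bar\sigma_i}=\bar\sigma_i-\frac{(1+\gamma)d_iv_i}{\bar\sigma_i},\qquad \bar\sigma_i-\sigma_i=\frac{\gamma v_i}{\bar\sigma_i+\sigma_i}\ge\frac{\gamma v_i}{2\bar\sigma_i}.$$

Since $\omega_i=\lambda_iv_i/\bar\sigma_i$, we get $\lambda_i(\sigma_i-\tilde\sigma_i)\le\omega_i((1+\gamma)d_i-\gamma/2)$. Substitute this into (9) and condition on $\mathcal F_t$. ∎

### B. Proof of Theorem 1

For Algorithm 1, let $\mathcal H_t=\mathcal F_t$. For the placement variant, let $\mathcal H_t\subseteq\mathcal F_t$ be generated by $i_0,\dots,i_{t-1}$. In both cases $i_t$ is drawn, with fresh randomness, in proportion to $\bar\omega_{t,i}=\mathbf E[\omega_{t,i}\mid\mathcal H_t]$. Set

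$$\Delta_t=\mathbf E[\ell(u_t,z)-\ell_\gamma^\pi\mid\mathcal H_t].$$

*Step 1: the gap is a supermartingale.* Optimality gives $\bar\ell_{t+1}(u_{t+1})\le\bar\ell_{t+1}(u_t)$. Conditioning on $\mathcal H_t$ yields $\mathbf E[\Delta_{t+1}\mid\mathcal H_t]\le\Delta_t$.

Likewise, $\bar\ell_t(u_t)\le\bar\ell_t(u_0)$. By Jensen's inequality, the average of $\ell_\gamma^\pi$ over its added noise is at least $\ell(u^\pi,z)\ge\min_u\ell(u,z)$. Hence

$$\Delta_t\le\mathbf E[R\mid\mathcal H_t]. \tag{10}$$

*Step 2: a positive gap forces an informative reading.* The gradient term in Lemma 3 is nonpositive because $u_t$ minimizes $\bar\ell_t$ on $\mathcal U$. In the placement case $Q$ is deterministic, so $d_{t,i}$ is $\mathcal H_t$-measurable. In either case Lemma 3 gives

$$\Delta_t\le\Big(\sum_i\bar\omega_{t,i}\Big)\Big((1+\gamma)\,\mathbf E[d_{t,i_t}\mid\mathcal H_t]-\frac\gamma2\Big).$$

As $\gamma\le1$,

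$$\Delta_t>0\quad\Longrightarrow\quad\mathbf E[d_{t,i_t}\mid\mathcal H_t]\ge\gamma/4. \tag{11}$$

*Step 3: the gap soon closes.* Let $T$ be the first $t\le m$ with $\Delta_t\le0$, and let $T=\infty$ if there is none. This is a stopping time for $(\mathcal H_t)$. Put $b=\lceil16K/\gamma\rceil$. For $t+b\le m$, (11) and Lemma 2 give

$$\frac{\gamma b}{4}\,\mathbf P(T>t+b)\le\sum_{\tau=t}^{t+b-1}\mathbf E\big[\mathbf 1_{T>\tau}\,d_{\tau,i_\tau}\big]\le K\,\mathbf P(T>t).$$

Thus $\mathbf P(T>m)\le4^{-\lfloor m/b\rfloor}$. Optional stopping, (10) and Cauchy–Schwarz now yield

$$\mathbf E\Delta_m\le\mathbf E\Delta_{T\wedge m}\le\mathbf E[\mathbf 1_{T>m}\Delta_m]\le\mathbf E[\mathbf 1_{T>m}R]\le2^{-\lfloor m/b\rfloor}\Gamma.$$

*Step 4: counting readings.* Put $A=18L/\gamma$ and $y=m/k$. Condition (6) says that $y\ge2A\ln(2A\kappa^2)$. In particular $K\ge\ln2$, so $b\le18K/\gamma$. Applying $\ln x\le x-1$ at $x=(1+y\kappa^2)/(2A\kappa^2)$ gives

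$$\ln(1+y\kappa^2)\le\ln(2A\kappa^2)+\frac y{2A}\le\frac yA.$$

Therefore $Lb\le AK\le m$. Since $\mathbf E\Delta_m=\mathbf E\,\ell(u_m,z)-J_\gamma(\pi)$, (7) follows. ∎

### C. Proof of Theorem 2

Write $V=V(\pi)$ and $\Lambda=\gamma^{q/2}\sum_iw_is_i^q$. Since $\kappa^2/\gamma\ge1$,

$$\sum_iw_i\|a_i\|^q\le(\kappa^2/\gamma)\Lambda. \tag{12}$$

Let $\psi_i'$ denote the right derivative. We use two facts:

$$\mathbf E\,\psi_i(x+\tau\xi)\le\psi_i(x)+w_i\tau^q\qquad(\tau\ge0), \tag{13}$$

$$\psi_i(x)\le\psi_i(y)+\psi_i'(y)(x-y)+(3-q)w_i|x-y|^q. \tag{14}$$

They hold because $\psi_i$ is $w_i$-Lipschitz when $q=1$, and $\psi_i'$ is $2w_i$-Lipschitz when $q=2$.

*Step 1: removing the variance inflation.* Let $\hat r_i=\mathbf E[r_i(u^\pi,z)\mid\mathcal G]$ and $g(x)=\mathbf E\sum_i\psi_i(\hat r_i+e_ix)\ge0$. Define

$$W(\tau)=\frac1{\sqrt{2\pi\tau}}\int g(x)\,e^{-x^2/(2\tau)}\,dx.$$

This is the expected penalty of the scheme when its error variances are multiplied by $\tau$, so $W(1)=V$. By (12), (13) and $e_i\le\|a_i\|$, we have $W(2)\le(\kappa^2/\gamma)(V+\Lambda)$.

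Let $\theta=2\gamma/(1+\gamma)$, so that $1/(1+\gamma)=(1-\theta)+\theta/2$. Hölder's inequality gives

$$W(1+\gamma)\le W(1)^{1-\theta}\big(\sqrt2\,W(2)\big)^\theta\le\rho\,(V+\Lambda),\qquad\rho=(\sqrt2\,\kappa^2/\gamma)^{2\gamma}.$$

Applying (13) to the remaining variance $\gamma s_i^2$ yields

$$J_\gamma(\pi)\le\mathbf E\,C(u^\pi)+\rho(V+\Lambda)+\Lambda. \tag{15}$$

*Step 2: bounding $\Gamma$.* Let $z^\circ$ be an independent copy of $z$, and let $\mathbf E^\circ$ average over it. Put $X_i=r_i(u_0,z)$ and $X_i^\circ=r_i(u_0,z^\circ)$, so that $\mu_{0,i}=\mathbf E^\circ\psi_i'(X_i^\circ)$. For any real $y$, convexity and (14) give

$$\begin{aligned}\psi_i(X_i+y)&\ge\mathbf E^\circ\big[\psi_i(X_i^\circ)+\psi_i'(X_i^\circ)(X_i+y-X_i^\circ)\big]\\&\ge\psi_i(X_i)+\mu_{0,i}\,y-(3-q)w_i\,\mathbf E^\circ|X_i-X_i^\circ|^q.\end{aligned}$$

Take $y=b_i(u)-b_i(u_0)$, sum over $i$, and add the tangent inequality for $C$. The linear terms add up to $\nabla\bar\ell_0(u_0)^\top(u-u_0)\ge0$. Hence

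$$R\le(3-q)\sum_iw_i\,\mathbf E^\circ|a_i^\top(z-z^\circ)|^q.$$

Including the factor $3-q$, the $i$th term has $L^2$ norm at most $2\sqrt2\,w_i\|a_i\|$ for $q=1$, and at most $2\sqrt3\,w_i\|a_i\|^2$ for $q=2$. By (12), $\Gamma\le4(\kappa^2/\gamma)\Lambda$. Choosing $L=\lceil\log_2(4\kappa^2/\gamma)\rceil$ gives $2^{-L}\Gamma\le\Lambda$.

*Step 3: parameters.* Let $\chi=\ln(2\kappa/\varepsilon)\ge\ln2$, so that $\gamma=\varepsilon/(32\chi)$. Then

$$\ln(\sqrt2\,\kappa^2/\gamma)\le2\chi+\ln32+\ln\chi\le8\chi.$$

Thus $\rho\le e^{\varepsilon/2}\le1+\varepsilon$. Theorem 1 and (15) give

$$\mathbf E\,\ell(u_m,z)\le\mathbf E\,C(u^\pi)+(1+\varepsilon)V+4\Lambda.$$

Since $\gamma\le\varepsilon/16$, we have $4\gamma^{q/2}\le\varepsilon^{q/2}$, which proves (8). Both $L$ and the logarithm in (6) are $O(\chi)$, so the right side of (6) is $O(k\chi^3/\varepsilon)$. ∎

### D. Proof of Corollary 1

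Let $c=\mathbf E\,C(u^\pi)$ and $v=(1+\varepsilon)V(\pi)+\varepsilon^{q/2}\sum_iw_is_i^q$. Let $(c_\zeta,v_\zeta)$ be the expected cost and expected original penalty obtained by running with weights $\zeta w_i$. Theorem 2 gives

$$c_\zeta+\zeta v_\zeta\le c+\zeta v\qquad\text{for all }\zeta>0. \tag{16}$$

We must show that $(c+\delta,v+\delta)$ belongs to $\operatorname{conv}\{(c_\zeta,v_\zeta):\zeta>0\}+\mathbb R_+^2$. Otherwise, separation gives $p\in[0,1]$ such that

$$p\,c_\zeta+(1-p)v_\zeta\ge p\,c+(1-p)v+\delta\qquad\text{for all }\zeta>0.$$

If $0<p<1$, this contradicts (16) at $\zeta=(1-p)/p$. Since $c_\zeta,v_\zeta\ge0$, it also contradicts (16) as $\zeta\to0$ when $p=1$, and as $\zeta\to\infty$ when $p=0$. ∎

### E. Proof of Theorem 3

The proofs of Lemmas 1–3 do not require the data to be the same at different steps. For $\gamma=0$, we have $\omega_{t,i}=(\sigma_{t,i}^2+s_i^2)\,\partial_x^2f_i$, so $\sum_i\omega_{t,i}\le\Omega$. With $g_t=\nabla\bar\ell_t(u_t)$, Lemma 3 gives

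$$\mathbf E[\ell_t(u_t,z)-\ell_t(u_t^\pi,z)]\le\mathbf E\,g_t^\top(u_t-u_t^\pi)+\Omega\,\mathbf E\,d_{t,i_t}.$$

By Lemma 2, the last terms sum to at most $\Omega K$. For the other terms we argue as in [17]. Projection is nonexpansive, so

$$2\beta\,g_t^\top(u_t-u_t^\pi)\le\|u_t-u_t^\pi\|^2-\|u_{t+1}-u_t^\pi\|^2+\beta^2\|g_t\|^2.$$

Sum over $t$, using

$$\|u_{t+1}-u_{t+1}^\pi\|^2-\|u_{t+1}-u_t^\pi\|^2\le2D\|u_{t+1}^\pi-u_t^\pi\|,$$

and take expectations. ∎

### F. Proof of Theorem 4

Consider $k$ regulators, each shifting $\nu$ voltages with independent deviations:

$$r_{jl}=u_j+z_{jl},\qquad j\le k,\quad l\le\nu.$$

Take $C=0$, $\psi_{jl}(x)=x^2$ and $\mathcal U=[-B,B]^k$. With $S_j=\sum_lz_{jl}$, completing the square shows that every scheme has expected loss

$$k(\nu-1)+\nu\sum_j\mathbf E(u_j+S_j/\nu)^2. \tag{17}$$

Let $\pi$ measure $S_1,\dots,S_k$ and project each $-S_j/\nu$ onto $[-B,B]$. Then $J(\pi)\to k(\nu-1)$ as $B\to\infty$.

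Under a meter-based scheme, the coordinates of $z$ remain independent in the posterior. The second term of (17) is therefore at least $1/\nu$ times the expected sum of their posterior variances.

*(a)* Set $\nu=\lfloor1/(10\varepsilon)\rfloor$, and choose $B$ so that $J(\pi)\le k\nu-3k/4$. The right side of (8) is at most

$$k\nu-3k/4+2\varepsilon k\nu\le k\nu-11k/20.$$

If $m\le k\nu/2$, at least $k\nu/2$ coordinates are unread and have variance one. Then (17) is at least $k\nu-k/2$, so (8) fails. Hence $m>k\nu/2\ge k/(40\varepsilon)$.

*(b)* Take $\nu=s=1$. A node read $m_j$ times has posterior variance $1/(1+m_j)$. Since $\sum_jm_j\le m$, these variances sum to at least $k^2/(k+m)$, whereas $J(\pi)\to0$ as $B\to\infty$. ∎

### G. Proof of Theorem 5

Consider a star with an uncertain source voltage and one DER on each lateral. Let $\theta,z_1,\dots,z_N$ be independent standard normal variables. For a constant $B\ge2$ to be chosen, put $A=2BN$ and

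$$X_i=A\theta-2Bi+z_i,\qquad r_i=u_i+X_i.$$

Take $\mathcal U=[-B,B]^N$, $C=0$, $\psi_i(x)=|x|$ and $s_i=1$. Writing $[x]$ for the projection of $x$ onto $[-B,B]$, we have

$$|u_i+X_i|=(|X_i|-B)_++\big|u_i+[X_i]\big|.$$

The excess loss over full information is thus $\sum_i|u_i+[X_i]|$. In particular, $\Gamma\le2BN$. Also $\kappa\le A+1$. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

*Fixed schemes.* Reveal $\theta$ to the scheme for free. Its other observations then amount to at most $N/2$ fixed linear functions of $(z_1,\dots,z_N)$. The posterior standard deviations $\tau_i\in[0,1]$ of the $X_i$ are deterministic. Their squares form the diagonal of a projector of rank at least $N/2$, so

$$\sum_i\tau_i\ge\sum_i\tau_i^2\ge N/2.$$

The posterior mean $\hat X_i$ is Gaussian, with mean $-2Bi$ and standard deviation in $[A,2A]$. Its density on $[-B/2,B/2]$ is at least $\varphi(2)/(2A)$. Hence

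$$\mathbf P(|\hat X_i|\le B/2)\ge\frac{\varphi(2)}{4N}.$$

On this event, $\hat X_i\pm\tau_i\in[-B,B]$. Each of the events $[X_i]\ge\hat X_i+\tau_i$ and $[X_i]\le\hat X_i-\tau_i$ then has posterior probability at least $\Phi(-1)$. Every choice of $u_i$ therefore has posterior expected excess at least $2\tau_i\Phi(-1)$. Summing over $i$ gives

$$J(\pi)-J_{\rm full}\ge c_1:=\Phi(-1)\varphi(2)/4. \tag{18}$$

*An adaptive scheme with three sensors.* Let $\pi_3$ measure $\theta$, and then measure $z_i$ at the two indices with smallest $|A\theta-2Bi|$. At those two nodes it sets $u_i=-[X_i]$. Each contributes at most $\sqrt\gamma$ to $J_\gamma(\pi_3)-J_{\rm full}$.

Every other index has $|A\theta-2Bi|\in[2Bj,2B(j+1))$ for some integer $j\ge1$, with at most two indices for each $j$. At such a node, set $u_i=-B\operatorname{sign}(A\theta-2Bi)$. The posterior mean of $r_i$ then has magnitude $g=|A\theta-2Bi|-B\ge jB$, and its variance in (3) is $1+2\gamma\le3$. Its conditional expected penalty is at most

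$$\mathbf E|g+\sqrt3\,\xi|=g+2\,\mathbf E(\sqrt3\,\xi-g)_+\le g+2\sqrt3\,\varphi(g/\sqrt3).$$

By Jensen's inequality, the conditional expectation of $(|X_i|-B)_+$ is at least $g$. Consequently,

$$J_\gamma(\pi_3)-J_{\rm full}\le2\sqrt\gamma+4\sqrt3\sum_{j\ge1}\varphi(jB/\sqrt3).$$

Choose $B$ and $\gamma$, depending only on $\alpha$, so that the right side is at most $\alpha c_1/2$.

Apply Theorem 1 to $\pi_3$, with $k=3$ and $L=\lceil\log_2(4BN/(\alpha c_1))\rceil$. Condition (6) holds for some $m=O_\alpha(\log^2N)$, and (7) gives $\mathbf E\,\ell(u_m,z)-J_{\rm full}\le\alpha c_1$. Comparison with (18) completes the proof. ∎
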